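# RECURRENCE OF SIMULATED ANNEALING ON INFINITE GRAPHS, WITH EXACT COOLING CONDITIONS FOR CLASSES OF BOUNDED COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study simulated annealing on a connected, locally finite graph, possibly infinite, with a reversible proposal walk and any nonincreasing cooling schedule $\epsilon(t)$. Let $q_t$ be the return probability of the proposal walk. Consider the costs that attain their minimum, have depth at most $D$, and outside a finite set lie at most $D$ above the infimum of their non-minimal values. We prove that for every such cost a minimizer is hit with probability one if $\sum_t\epsilon(t)^Dq_t=\infty$. On graphs with one end, and on $\mathbb Z$, this condition is also necessary for success on the whole class. A variant of it is necessary and sufficient on every graph. The condition is Hajek's when the graph is finite, and Pólya's when the temperature is constant.

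We then study convergence in probability for the class of costs that vanish at one state and lie in $[\gamma,\gamma+D]$ elsewhere. Suppose that the graph has one end or is $\mathbb Z$, that $\sum_{t<n}q_t$ is of order $n^{1-\theta}$ with $0<\theta<1$, and that $\gamma/D\ne\theta/(1-\theta)$. Then convergence holds on the whole class if and only if $\sum_t\epsilon(t)^Dt^{-\theta}=\infty$ and $t^\theta\epsilon(t)^\gamma\to0$. Thus cooling can also be too slow.

## 1 INTRODUCTION

We ask which cooling schedules lead simulated annealing to a minimum when the state space is infinite and the cost does not confine the search.

Let $X$ be a countable set with at least two states. Let $a_{ij}=a_{ji}\ge0$ be weights with $a_{ii}=0$. The *edges* are the pairs with $a_{ij}>0$, and $N_i$ is the set of neighbors of $i$. Put
$$\mu_i:=\sum_ja_{ij},\qquad c_{ij}:=a_{ij}/\mu_i .$$
The *proposal walk* has transition matrix $(c_{ij})$ and $t$-step probabilities $q_t(i,j)$. On $\mathbb Z^d$ we always take the simple random walk.

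Given a cost $W:X\to\mathbb R$ and a schedule $\epsilon(t)$, simulated annealing is the Markov chain $x(t)$ with
$$p_{ij}(t)=c_{ij}\,\epsilon(t)^{[W_j-W_i]^+}\quad(j\ne i),\qquad p_{ii}(t)=1-\sum_{j\neq i}p_{ij}(t).\tag{1}$$
It starts from a fixed state, and $\pi_i(t):=P(x(t)=i)$. The following assumptions hold throughout.

**Assumption B1.** *The graph is connected, and every $N_i$ is finite.*

**Assumption B2.** *$1>\epsilon(0)\ge\epsilon(1)\ge\cdots>0$.*

Following Connors and Kumar [1], the *order of recurrence* of state $i$ is
$$\beta_i:=\sup\Big\{c\ge0:\sum_t\epsilon(t)^c\pi_i(t)=\infty\Big\}.$$
For finite $X$, they showed that these orders balance across cuts. They deduced that a minimizer is hit with probability one exactly when $\sum_t\epsilon(t)^{d^*}=\infty$, where $d^*$ is the depth of the cost. Their argument starts from the fact that one of the finitely many states must have the same order as the schedule. On an infinite graph this fails, because probability can escape to infinity.

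We show that the series to be tested is then
$$\sum_t\epsilon(t)^D\,q_t(o,o),\tag{2}$$
where $o$ is any state. It combines the probability of climbing a barrier of height $D$ with the return probability of a walk that does not see the cost at all.

Theorem 2.5 is the basic comparison. If the cost has oscillation at most $D$, a weighted count of the returns of the annealing chain is at least one twelfth of the series (2), up to every horizon. Theorem 2.6 turns this into a bound on hitting probabilities. No geometric assumption is needed beyond B1, and no regularity of the schedule beyond B2.

Theorem 3.4 then gives, on every graph, the necessary and sufficient condition for hitting a minimizer of every *$D$-admissible* cost (Definition 3.1). This class contains all costs of oscillation at most $D$ that attain their minimum. On a finite graph it consists of the costs of depth at most $D$. On $\mathbb Z$, and on graphs with one end, the condition is the divergence of (2). In particular, Hajek's critical constant doubles on $\mathbb Z$, and on $\mathbb Z^2$ the critical temperature is $D/\log\log t$.

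Theorem 4.4 gives the necessary and sufficient condition for convergence in probability on a class of costs with a single minimizer. It assumes a power law for the returns of the proposal walk, and it excludes one borderline value of the parameters. Hitting and convergence have the same condition on a finite graph when $\epsilon(t)\to0$, but here they separate.

### Historical Background

For finite $X$, the exact condition for convergence in probability is due to Hajek [2], and the exact condition for hitting is in [1]. Tsitsiklis [3] and Niemiro and Pokarowski [4] treat general finite chains with rare transitions. For diffusions in $\mathbb R^d$, Fournier and Tardif [5] treat potentials that tend to infinity. Fournier, Monmarché and Tardif [6] locate a transition, caused by escape to infinity, for potentials growing like $\log\log|x|$. We know of no earlier exact cooling condition for bounded costs on general infinite graphs.

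The chain (1) is also a random walk among time-dependent conductances. Recurrence of such walks was studied by Amir, Benjamini, Gurel-Gurevich and Kozma [7] and by Dembo, Huang and Sidoravicius [8]. Dembo, Huang and Zheng [9] obtained heat kernel bounds under uniform ellipticity, volume and Poincaré assumptions. The closest results are those of Li and Park [10]; see also Moumeni [11]. They prove the conjecture of [7] that increasing conductances with a recurrent limit give a recurrent walk. Li and Park also show that the corresponding statements for decreasing conductances are false.

These results do not decide our question. If the conductances of (1) are normalized to increase, they are in general unbounded as $\epsilon(t)\to0$, so there is no limiting network. If they are normalized to decrease, no general theorem is available. We use *both* normalizations. One bounds a certain quadratic sum from above and the other bounds it from below, and the exchange rate between them is $\epsilon(t)^D$.

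Time-integrated test functions and dual energy norms are classical tools for the porous medium equation [12]. Lemma 2.3 is an estimate of this kind for increasing conductances, the setting of [10, 11], and we claim no novelty for it alone. The use of flows of finite energy goes back to T. Lyons [13].

## 2 ENERGY INEQUALITIES FOR THE ORDERS OF RECURRENCE

Fix $D>0$ and write $w_t:=\epsilon(t)^D$. We repeatedly use the following consequence of summation by parts.

**(P)** *If $\sum_{k<n}y_k\le\sum_{k<n}y'_k$ for all $n\le N$, then $\sum_{k<N}w_{r+k}y_k\le\sum_{k<N}w_{r+k}y_k'$ for every $r\ge0$.*

Let $C\subseteq X$ be connected. The *confined walk* is the proposal walk with moves out of $C$ cancelled. It is reversible with respect to $\mu$, and we denote its $t$-step probabilities by $q^C_t$. For a base point $i\in C$, put
$$G_C(n):=\frac1{\mu_i}\sum_{t<n}q_t^C(i,i),\qquad S_D(C):=\sum_t w_t\,q^C_t(i,i).$$
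Thus $S_D(X)$ is the series (2).

Orient the edges, and let $\nabla f(e)$ be the increment of $f$ along $e$. Put
$$\mathcal E(f,g):=\sum_{e\subseteq C}a_e\nabla f(e)\nabla g(e),\qquad \|f\|^2:=\sum_{j\in C}\mu_jf(j)^2,\qquad Q_n(f):=\mathcal E(f)+\frac{\|f\|^2}n,$$
where $\mathcal E(f):=\mathcal E(f,f)$. If $R$ is the sum of $1/a_e$ along a path from $i$ to $j$ in $C$, the Cauchy–Schwarz inequality gives
$$(f(i)-f(j))^2\le R\,\mathcal E(f).\tag{3}$$

The next two lemmas collect standard facts about the confined walk.

**Lemma 2.1.** *(Variational form of $G_C$.)*
$$\tfrac12G_C(n)\le\max_{f}\frac{f(i)^2}{Q_n(f)}\le2G_C(n).$$

**Proof:** Let $f_n(j):=\sum_{t<n}q^C_t(i,j)/\mu_j$. Reversibility and a decomposition at the first visit to $i$ give $0\le f_n\le f_n(i)=G_C(n)$. Since $\sum_j\mu_jf_n(j)=n$, we get $\|f_n\|^2\le nG_C(n)$. For every $f$,
$$\mathcal E(f_n,f)=f(i)-\sum_jq_n^C(i,j)f(j).\tag{4}$$
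Hence $\mathcal E(f_n)\le G_C(n)$, and $f=f_n$ gives the lower bound.

Averaging (4) over the indices $0,\dots,n-1$ gives
$$f(i)=\frac1n\sum_{t<n}\mathcal E(f_t,f)+\frac1n\sum_j\mu_jf_n(j)f(j).$$
Therefore $|f(i)|\le G_C(n)^{1/2}\big(\mathcal E(f)^{1/2}+\|f\|/\sqrt n\big)$, which gives the upper bound. ∎

**Lemma 2.2.** *(Comparison of series.)*

*(i) Changing the base point changes $G_C(n)$ by at most a constant factor. So whether $S_D(C)=\infty$ does not depend on the base point.*

*(ii) If $S_D(C)=\infty$, then $\sum_kw_{r+k}q_k^C(i,i)=\infty$ for every $r$.*

*(iii) Let $C\subseteq C'$ be connected. Then $G_{C'}\le4G_C$, so $S_D(C')=\infty$ implies $S_D(C)=\infty$. If $C'\setminus C$ is finite, then also $G_C\le KG_{C'}$ for a constant $K$, and the converse implication holds.*

**Proof:** Part (i) follows from Lemma 2.1, (3), the bound $G_C(n)\ge1/\mu_i$, and (P).

For (ii), a decomposition at the first visit gives $\sum_{k<n}q^C_{r+k}(i,i)\le\sum_{k<n}q^C_k(i,i)$. Now apply (P).

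For (iii), restricting a function from $C'$ to $C$ does not increase $Q_n$. Conversely, if $C'\setminus C$ is finite, extend a function $f$ on $C$ by the value $f(i)$. Only finitely many states and edges are added. By (3), $Q_n$ grows by at most a constant factor, independent of $n$ and $f$. Lemma 2.1 and (P) finish the proof. ∎

We now turn to the annealing chain. An *enclosure at level $\lambda$* is a set $C\subseteq X$ together with a finite set of edges from $C$ to its complement, called *exits*. We require that $W\le\lambda$ on $C$ and at both ends of every exit. The enclosure has *width at most $D$* if also $W\ge\lambda-D$ on $C$. We need three kinds:

(a) $C=X$, with no exits;

(b) $C$ is connected and has one exit, which leaves from a state $i$;

(c) $C=X\setminus\{o\}$, and all edges at $o$ are exits.

The *killed chain* moves according to (1), with two changes. Crossing an exit sends it to a cemetery $\partial$, and any other move out of $C$ is cancelled. It can be coupled to agree with $x(t)$ until $x(t)$ leaves $C$.

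From now on, sums over edges include the exits, regarded as edges to $\partial$. Functions vanish at $\partial$ unless stated otherwise. For an edge $e$, let $h_e$ be the larger of the costs at its two ends. Define
$$m_t(j):=\mu_j\,\epsilon(t)^{W_j-\lambda},\qquad a_t(e):=a_e\,\epsilon(t)^{h_e-\lambda},$$
and let $\mathcal E_t$ be the form $\mathcal E$ with $a_t$ in place of $a$. Then $m_t(j)p_{jk}(t)=a_t(jk)$ on every edge. Moreover,
$$a_t\text{ and }m_t\text{ are nondecreasing in }t,\qquad a_t\ge a.\tag{5}$$
If the width is at most $D$, we also have
$$w_ta_t\text{ is nonincreasing in }t,\qquad w_ta_t\le a,\qquad w_tm_t\le\mu.\tag{6}$$

Let $\nu_r$ be a finitely supported nonnegative measure on $C$. Let $\nu_t$, $t\ge r$, be its evolution under the killed chain, and let $|\nu_t|$ be the mass remaining in $C$. Write $\langle\nu,f\rangle:=\sum_{j\in C}\nu(j)f(j)$, and put
$$u_t:=\nu_t/m_t,\qquad I_t:=\langle\nu_t,u_t\rangle .$$
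Both $\nu_t$ and $u_t$ have finite support. The Chapman–Kolmogorov equation reads
$$\langle\nu_t-\nu_{t+1},f\rangle=\mathcal E_t(u_t,f)\qquad\text{for every }f\text{ with }f(\partial)=0.\tag{7}$$
Since $(y-z)^2\le y^2+z^2$ for $y,z\ge0$, and $\sum_{e\ni j}a_t(e)\le m_t(j)$, we also have
$$\mathcal E_t(u_t)\le I_t.\tag{8}$$

The next two lemmas bound sums of the $I_t$ from opposite sides.

**Lemma 2.3.** *(Upper bound.) In any enclosure, $U:=\sum_{t=r}^{T-1}u_t$ satisfies*
$$\sum_{t=r}^{T-1}I_t+\mathcal E_r(U)\le2\langle\nu_r,U\rangle.$$

**Proof:** Let $U_t:=\sum_{s=t}^{T-1}u_s$, with $U_T=0$. By (7),
$$\langle\nu_t,U_t\rangle-\langle\nu_{t+1},U_{t+1}\rangle=I_t+\mathcal E_t(u_t,U_{t+1}).$$
By (5) and (8),
$$2\mathcal E_t(u_t,U_{t+1})=\mathcal E_t(U_t)-\mathcal E_t(U_{t+1})-\mathcal E_t(u_t)\ge\mathcal E_t(U_t)-\mathcal E_{t+1}(U_{t+1})-I_t .$$
Substitute this into the previous identity and sum over $t$. ∎

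**Lemma 2.4.** *(Lower bound.) Let the enclosure have width at most $D$. For $n\ge1$, put $L_n:=\sum_{t=r}^{r+n-1}I_t/w_t$. There is a time $\tau\in[r,r+n)$ such that every $f$ on $C\cup\{\partial\}$, with any value at $\partial$, satisfies*
$$\Big|\langle\nu_r,f-f(\partial)\rangle+f(\partial)\,|\nu_\tau|\Big|\le\big(3L_nQ_n(f)\big)^{1/2}.\tag{9}$$

**Proof:** Choose $\tau$ with $I_\tau/w_\tau\le L_n/n$. The net flow across the edge $e$ before time $\tau$ is described by
$$\Theta(e):=\sum_{t=r}^{\tau-1}a_t(e)\nabla u_t(e).$$
We claim that
$$\sum_e\Theta(e)^2/a_e\le2L_n.\tag{10}$$

This is trivial if $\tau=r$. Otherwise put
$$v_t:=u_t/w_t,\qquad \bar a_t:=w_ta_t,\qquad\bar{\mathcal E}_t:=w_t\mathcal E_t,\qquad H_t:=\sum_{s=r}^{t-1}v_s .$$
By (7),
$$\langle\nu_{t+1},H_{t+1}\rangle-\langle\nu_t,H_t\rangle=I_t/w_t-\bar{\mathcal E}_t(v_t,H_{t+1}).$$
Also,
$$2\bar{\mathcal E}_t(v_t,H_{t+1})=\bar{\mathcal E}_t(H_{t+1})-\bar{\mathcal E}_t(H_t)+\bar{\mathcal E}_t(v_t)\ge\bar{\mathcal E}_t(H_{t+1})-\bar{\mathcal E}_t(H_t).$$
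Sum over $r\le t<\tau$. Since $H_r=0$ and $\langle\nu_\tau,H_\tau\rangle\ge0$, we obtain
$$\sum_{t=r}^{\tau-1}\big[\bar{\mathcal E}_t(H_{t+1})-\bar{\mathcal E}_t(H_t)\big]\le2L_n.\tag{11}$$

Let $d_t:=\bar a_t-\bar a_{t+1}$ for $t<\tau-1$, and let $d_{\tau-1}:=\bar a_{\tau-1}$. By (6), $d_t\ge0$ and $\sum_td_t=\bar a_r\le a$. Summation by parts shows that the left side of (11) equals
$$\sum_e\sum_td_t(e)\big(\nabla H_{t+1}(e)\big)^2 .$$
It also shows that $\Theta(e)=\sum_td_t(e)\nabla H_{t+1}(e)$. The Cauchy–Schwarz inequality on each edge now gives (10).

Next, apply (7) to $f-f(\partial)$ and sum over $r\le t<\tau$. This gives
$$\langle\nu_r,f-f(\partial)\rangle+f(\partial)|\nu_\tau|=\langle\nu_\tau,f\rangle+\sum_e\Theta(e)\nabla f(e).$$
By (6) and the choice of $\tau$,
$$\langle\nu_\tau,f\rangle^2\le I_\tau\sum_jm_\tau(j)f(j)^2\le L_n\|f\|^2/n .$$
By (10), the sum over edges is at most $(2L_n\mathcal E(f))^{1/2}$ in absolute value. Adding the two bounds gives (9). ∎

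**Theorem 2.5.** *(Comparison with the proposal walk.) Suppose that $\lambda-D\le W\le\lambda$ on $X$, and that $x(0)=i$. Then for every $T$,*
$$\sum_{t<T}\epsilon(t)^{\lambda-W_i}\pi_i(t)\ \ge\ \frac1{12}\sum_{t<T}\epsilon(t)^Dq_t(i,i).$$
*In particular, if (2) diverges, then $\beta_i+W_i\ge\inf W+D$.*

**Proof:** Use the enclosure (a), with $r=0$ and $\nu_0=\delta_i$. Taking $f(\partial)=0$ in (9) gives $f(i)^2\le3L_nQ_n(f)$. So $G_X(n)\le6L_n$ by Lemma 2.1. By (P) and Lemma 2.3,
$$\frac1{\mu_i}\sum_{t<T}w_tq_t(i,i)\le6\sum_{t<T}I_t\le12\,U(i)=\frac{12}{\mu_i}\sum_{t<T}\epsilon(t)^{\lambda-W_i}\pi_i(t).$$
For the last assertion take $\lambda=\inf W+D$. ∎

In an enclosure of kind (b) or (c), define
$$V_t(\nu):=\sup_\varphi\big\{2\langle\nu,\varphi\rangle-\mathcal E_t(\varphi)\big\},$$
the supremum being over functions of finite energy that vanish at $\partial$. Scaling $\varphi$ shows that
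$$\langle\nu,\varphi\rangle^2\le V_t(\nu)\,\mathcal E_t(\varphi).\tag{12}$$
By (5), $V_t(\nu)$ is nonincreasing in $t$. By (3) and (5), $V_t(\delta_j)\le R$, where $R$ is the sum of $1/a_e$ along any path from $j$ to $\partial$.

**Theorem 2.6.** *(Survival in an enclosure.) Consider an enclosure of width at most $D$. Put $\hat q_k:=q^C_k(i,i)/\mu_i$ for kind (b), and $\hat q_k:=q_k(o,o)/\mu_o$ for kind (c). Then for $T>r$,*
$$|\nu_T|^2\sum_{k<T-r}w_{r+k}\,\hat q_k\le16\,V_r(\nu_r).\tag{13}$$

**Proof:** Let $n\le T-r$ and $\hat G(n):=\sum_{k<n}\hat q_k$. Lemma 2.1 provides a function $f$ with
$$f(\partial)=1,\qquad Q_n(f)\le2/\hat G(n).\tag{14}$$
For kind (b), normalize the function of that lemma so that $f(i)=1$, and set $f(\partial)=1$. For kind (c), apply the lemma to $X$ and identify $\partial$ with $o$.

Write $V:=V_r(\nu_r)$. By (12) and (6), $\langle\nu_r,f-1\rangle^2\le VQ_n(f)/w_r$. Since $|\nu_T|\le|\nu_\tau|$, inequality (9) gives
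$$|\nu_T|\le Q_n(f)^{1/2}\big((V/w_r)^{1/2}+(3L_n)^{1/2}\big).$$
Hence
$$\tfrac12|\nu_T|^2\hat G(n)\le2V/w_r+6L_n\qquad\text{for all }1\le n\le T-r.$$
By (P),
$$\tfrac12|\nu_T|^2\sum_{k<T-r}w_{r+k}\hat q_k\le2V+6\sum_{t=r}^{T-1}I_t .$$
By Lemma 2.3, the last sum is at most $2\langle\nu_r,U\rangle-\mathcal E_r(U)\le V$. ∎

Suppose, for instance, that $W_o\le\lambda$ and $\lambda-D\le W\le\lambda$ elsewhere. If $R$ is the sum of $1/a_e$ along a path from $x(0)$ to $o$, then
$$P\big(x(t)\ne o\text{ for all }t\le T\big)\le4\left(\frac{\mu_oR}{\sum_{t<T}\epsilon(t)^Dq_t(o,o)}\right)^{1/2}.\tag{15}$$
Theorem 2.6 applies from every starting time. So if (2) diverges, Lemma 2.2(ii) shows that $o$ is visited infinitely often with probability one. If the cost has oscillation at most $D$ on all of $X$, this holds for every state.

For finite $X$, it is enough in [1] that $\epsilon(s)\le K\epsilon(t)$ for all $s\ge t$. The following ratchet shows that this cannot replace B2 here. A related example appears in [7].

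**Example 2.7.** Let $X=\mathbb Z$ and $W_i=i\bmod3\in\{0,1,2\}$. Let $\epsilon(t)=1-\delta$ for even $t$ and $\epsilon(t)=\delta$ for odd $t$, where $0<\delta<1$. The series (2) diverges.

In the limiting case $\delta=0$, a step at an even time has mean zero. A step at an odd time has mean $-\frac12$ from a state of cost 1, and mean zero from the other states. The two-step chain modulo 3 has a unique stationary law, and under it the cost at odd times equals 1 with positive probability. So the stationary mean displacement is negative. By continuity it remains negative for small $\delta>0$. Then $x(t)\to-\infty$ with probability one, and no state is visited infinitely often.

## 3 THE EXACT CONDITION FOR HITTING A MINIMIZER

Let $W$ be a nonconstant cost that attains its minimum. Let $M$ be the set of minimizers, and put $W':=\inf_{i\notin M}W_i$.

**Definition 3.1.** *(Admissible costs.) The cost $W$ is $D$-admissible if*

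*(i) every state $i$ is joined to $M$ by a path on which $W\le W_i+D$, and*

*(ii) the set $F:=\{i:W_i>W'+D\}$ is finite.*

Condition (i) says that the depth, in the sense of [1, 2], is at most $D$. Condition (ii) is automatic when $X$ is finite. There is no restriction on how far the minimum lies below $W'$.

Write $B_o:=\{o\}\cup N_o$. The condition on the schedule is
$$S_D(C)=\infty\quad\text{for every }o\in X\text{ and every component }C\text{ of }X\setminus B_o.\tag{16}$$

**Lemma 3.2.** *(Sufficiency.) Assume (16), and let $W$ be $D$-admissible. Then from every initial state, $M$ is visited infinitely often with probability one.*

**Proof:** Suppose that with positive probability $M$ is visited only finitely often. Fix $o\in M$. From $j\in N_o$ the chain moves to $o$ with the fixed probability $c_{jo}>0$. By the conditional Borel–Cantelli lemma, on the event just described $B_o$ is also visited only finitely often, almost surely.

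Let $Z$ consist of $M$, $B_o$, and those states of $F$ that are visited finitely often. This random set has finitely many possible values. On our event the chain eventually stays in one component of $X\setminus Z$. Hence there are a deterministic set $Z$, a component $C$ of $X\setminus Z$, a time $r$ and a state $j\in C$ such that the following event has positive probability:
$$x(r)=j,\quad x(t)\in C\text{ for all }t\ge r,\quad\text{every state of }F\cap C\text{ is visited infinitely often}.\tag{17}$$

Let $\lambda_0:=\inf_CW+D$. Since $C$ contains no minimizer, $\lambda_0\ge W'+D$. So only finitely many states have cost above $\lambda_0$, and there is a $\delta>0$ such that no state has cost in $(\lambda_0,\lambda_0+\delta]$. Choose a state of $C$ with cost below $\inf_CW+\delta$, and follow the path of Definition 3.1(i) from it. On this path $W\le\lambda_0$. Take the first edge by which the path leaves $C$ as the only exit of $C$. There are two cases.

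*Case 1: $W\le\lambda_0$ on $C$.* Then $C$ is an enclosure of kind (b) at level $\lambda_0$, of width at most $D$. It lies in a component of $X\setminus B_o$, so $S_D(C)=\infty$ by (16) and Lemma 2.2(iii). By Lemma 2.2(ii) and Theorem 2.6, the killed chain started from $j$ at time $r$ dies with probability one. This contradicts (17).

*Case 2: $W>\lambda_0$ somewhere on $C$.* Then $W$ attains its maximum over $C$ at a state $k\in F\cap C$. Regard $C$ as an enclosure of kind (b) at level $\lambda=W_k$. Start the killed chain from $k$ at an arbitrary time $s$. Let $R$ be the sum of $1/a_e$ along a path from $k$ to $\partial$. By (3), (5) and Lemma 2.3,
$$U(k)^2\le R\,\mathcal E_s(U)\le2R\,U(k).$$
Thus $U(k)\le2R$ for every horizon. Since $m_t(k)=\mu_k$, the expected number of visits to $k$ is at most $2R\mu_k$. By the strong Markov property, the killed chain visits $k$ only finitely often from any start. This again contradicts (17). ∎

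**Lemma 3.3.** *(Necessity.) Let $C$ be a component of $X\setminus B_o$ with $S_D(C)<\infty$, and let $\gamma>0$. Put*
$$W_o=0,\qquad W=\gamma+D\ \text{ on }N_o,\qquad W=\gamma\ \text{ elsewhere}.$$
*This cost is $D$-admissible. From any state of $C$, the chain never hits $o$ with positive probability.*

**Proof:** Admissibility is clear. Let $y(t)$ be the walk confined to $C$. The annealing chain accepts every proposal within $C$, and accepts a proposal to leave $C$ with probability $w_t$. Therefore
$$P\big(x(t)\in C\text{ for all }t\big)=E\prod_{t:\ y(t+1)=y(t)}(1-w_t).\tag{18}$$
The walk $y$ can stay put only at the finitely many states of $C$ adjacent to $N_o$. For each such state $j$, a decomposition at the first visit, (P) and Lemma 2.2(i) give
$$\sum_tw_tP(y(t)=j)\le\sum_tw_tq_t^C(j,j)<\infty .$$
So the sum of the $w_t$ appearing in (18) is almost surely finite. Since each $w_t<1$, the product is almost surely positive. ∎

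An infinite graph has *one end* if the removal of any finite set leaves exactly one infinite component.

**Theorem 3.4.** *(Exact condition for hitting.) Under B1 and B2, simulated annealing hits a minimizer with probability one, for every $D$-admissible cost and every initial state, if and only if (16) holds. On every graph, (16) is implied by*
$$\sum_t\epsilon(t)^Dq_t(o,o)=\infty.\tag{19}$$
*The two conditions are equivalent if the graph has one end, is $\mathbb Z$, or is finite and not complete.*

**Proof:** The first assertion is Lemmas 3.2 and 3.3. The second is Lemma 2.2(iii).

Suppose that the graph has one end, or is finite and not complete. Then for some $o$, some component of $X\setminus B_o$ has finite complement, and the converse part of Lemma 2.2(iii) applies.

On $\mathbb Z$ the components are half-lines. The confined walk is a simple random walk folded at a half-integer, so $G_C(n)$ and $G_X(n)$ are both of order $\sqrt n$. Now apply (P). ∎

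**Example 3.5.** By (P), only the order of growth of $G_X(n)$ matters in (19). On $\mathbb Z^d$ this order is $\sqrt n$ for $d=1$, $\log n$ for $d=2$, and bounded for $d\ge3$ [14]. We obtain the following table.

| Graph | Condition for hitting | Schedule | Succeeds exactly when |
|---|---|---|---|
| finite, not complete | $\sum\epsilon(t)^D=\infty$ | $(t+2)^{-1/\rho}$ | $\rho\ge D$ |
| $\mathbb Z$ | $\sum\epsilon(t)^Dt^{-1/2}=\infty$ | $(t+2)^{-1/\rho}$ | $\rho\ge2D$ |
| $\mathbb Z^2$ | $\sum\epsilon(t)^Dt^{-1}=\infty$ | $(\log(t+3))^{-1/\rho}$ | $\rho\ge D$ |
| $\mathbb Z^d$, $d\ge3$ | never satisfied | any | never |

The first row is the condition of [1, 2]. The third row shows that on $\mathbb Z^2$ every temperature of the form $\rho/\log t$ fails for some admissible cost, however large $\rho$ is.

## 4 THE EXACT CONDITION FOR CONVERGENCE IN PROBABILITY

On an infinite graph, a chain that has found the minimizer may leave it for a very long excursion. Slow cooling makes such departures frequent. To determine when they matter, fix $o\in X$ and $\gamma>0$, and let $\mathcal W$ be the class of costs with
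$$W_o=0,\qquad\gamma\le W_i\le\gamma+D\quad\text{for }i\ne o.$$
We say that a schedule *converges on $\mathcal W$* if $\pi_o(t)\to1$ for every cost in $\mathcal W$ and every initial state.

We use the enclosure (c) at level $\lambda=\gamma+D$, which has width at most $D$. The base point of $G_X$ is $o$. Lemmas 4.1 and 4.2 assume that
$$G_X(n)\ge c\,n^{1-\theta}\quad\text{for all }n,\qquad\text{where }c>0\text{ and }0<\theta<1.\tag{20}$$
The letter $K$ denotes constants that depend only on $c,\theta,\gamma,D$ and $\mu_o$.

A *block* is a nonempty finite interval of times on which $\epsilon$ varies by a factor of at most 2. For a block $J$ with $n$ elements and last element $t$, put
$$\eta_J:=\epsilon(t)^\gamma n^\theta,\qquad\kappa_J:=\epsilon(t)^Dn^{1-\theta}.$$
The first quantity will bound the probability that escapes from $o$ during $J$. The second measures the capacity of $J$ to bring escaped probability back.

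**Lemma 4.1.** *(Excursions begun in one block.) Assume (20), and let $W\in\mathcal W$. Let $J\subseteq[0,T)$ be a block. Let $\alpha_J$ be the probability that $x(T)\ne o$ and that the last visit to $o$ before $T$ occurred in $J$. Then $\alpha_J\le K\eta_J$. If $J'\subseteq[0,T)$ is a block that comes after $J$, then also*
$$\alpha_J\le K\eta_J\,(\kappa_J/\kappa_{J'})^{1/2}.$$

**Proof:** Write $J=\{s,\dots,r-1\}$ and $n=r-s$. For $j\neq o$, let $\nu_t(j)$ be the probability that $x(t)=j$ and that the last visit to $o$ before $t$ occurred in $J$. Then $\nu_s=0$ and $|\nu_T|=\alpha_J$. From time $r$ on, $\nu_t$ evolves under the killed chain.

During $J$ there is also a source. At time $t\in J$, the mass $b_ta_t(oj)$ enters $j$ from $o$, where
$$b_t:=\pi_o(t)\,\epsilon(t)^\lambda/\mu_o\ \le\ b:=\epsilon(s)^\lambda/\mu_o .$$
Define $u_t$ and $I_t$ as before. Let $\mathbf 1$ equal 1 on $C$ and 0 at $\partial$, and put $z_t:=u_t-b_t\mathbf 1$. For $t\in J$, equation (7) is replaced by
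$$\langle\nu_t-\nu_{t+1},\varphi\rangle=\mathcal E_t(z_t,\varphi).\tag{21}$$
Put $\alpha:=\max_{s\le t\le r}|\nu_t|$.

*Step 1: a bound on the density.* We claim that
$$\nu_{t+1}\le b\,m_t\qquad\text{for }t\in J.\tag{22}$$
Indeed, if $\nu_t\le b\,m_t$, reversibility gives
$$\nu_{t+1}(j)\le b\sum_{k\in C}m_t(k)p_{kj}(t)+b\,a_t(oj)=b\,m_t(j).$$
Since $m_t\le m_{t+1}$, the claim follows by induction.

*Step 2: a bound on the dual energy.* By (21),
$$2\langle\nu_{t+1},\varphi\rangle-\mathcal E_t(\varphi)=2\langle\nu_t,\varphi+z_t\rangle-\mathcal E_t(\varphi+z_t)-2\langle\nu_t,z_t\rangle+\mathcal E_t(z_t).$$
Taking the supremum over $\varphi$ gives
$$V_t(\nu_{t+1})=V_t(\nu_t)-2I_t+2b_t|\nu_t|+\mathcal E_t(z_t).$$
Now $\mathcal E_t(\mathbf 1,u_t)\ge0$. Also, $b_t\mathcal E_t(\mathbf 1)$ is the mass that enters at time $t$, so it is at most $|\nu_{t+1}|$. With (8), this gives $\mathcal E_t(z_t)\le I_t+b_t|\nu_{t+1}|$. Therefore $V_t(\nu_{t+1})\le V_t(\nu_t)+3b\alpha$. Since $V_{t+1}\le V_t$, we conclude that
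$$V_t(\nu_{t+1})\le3nb\alpha\qquad\text{for }t\in J.\tag{23}$$

*Step 3: a bound on the mass.* Take $f$ as in (14), and let $t\in J$. By (12), (22), (23) and (6),
$$\begin{aligned}|\nu_{t+1}|&=\langle\nu_{t+1},1-f\rangle+\langle\nu_{t+1},f\rangle\\&\le\Big(\frac{3nb\alpha\,\mathcal E(f)}{w_t}\Big)^{1/2}+\Big(\frac{b\alpha\,\|f\|^2}{w_t}\Big)^{1/2}\le\Big(\frac{4nb\alpha\,Q_n(f)}{w_{r-1}}\Big)^{1/2}.\end{aligned}$$
Maximize over $t$, and use (14), (20) and $\epsilon(s)\le2\epsilon(r-1)$. This gives
$$\alpha\le\frac{8nb}{w_{r-1}G_X(n)}\le K\eta_J .$$
Since $\alpha_J\le|\nu_r|\le\alpha$, the first assertion follows.

*Step 4: the return of the mass.* By (23) and Step 3,
$$V_r(\nu_r)\le3nb\alpha\le K\eta_J^2\kappa_J .$$
Let $J'$ have $n'$ elements and last element $t'$. Then $r+k\le t'$ for $k<n'$. So the sum in (13) is at least $w_{t'}G_X(n')\ge c\,\kappa_{J'}$. Theorem 2.6 now gives the second assertion. ∎

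**Lemma 4.2.** *(Sufficiency.) Assume (20) and $\gamma/D>\theta/(1-\theta)$. The schedule converges on $\mathcal W$ if*
$$\sum_{t\ge1}\epsilon(t)^Dt^{-\theta}=\infty\qquad\text{and}\qquad t^\theta\epsilon(t)^\gamma\to0.\tag{24}$$

**Proof:** Fix $t_0<T$, and put
$$\eta:=\sup_{t\ge t_0}(t+1)^\theta\epsilon(t)^\gamma,\qquad\sigma:=\gamma(1-\theta)/\theta-D>0 .$$
Divide $[t_0,T)$ into the blocks
$$J_k:=\{t\in[t_0,T):2^{-k-1}<\epsilon(t)\le2^{-k}\},$$
discarding the empty ones. Write $\alpha_k,\eta_k,\kappa_k$ for the quantities attached to $J_k$. Then $\eta_k\le\eta$. If $t$ is the last element of $J_k$, then
$$\kappa_k=\eta_k^{(1-\theta)/\theta}\,\epsilon(t)^{-\sigma}.\tag{25}$$

For $l\ge0$, let $\Gamma_l$ be the set of $k$ with $2^{-l-1}\eta<\eta_k\le2^{-l}\eta$. If it is nonempty, let $k'$ be its largest element. By (25), $\kappa_k/\kappa_{k'}\le K2^{-\sigma(k'-k)}$ for $k\in\Gamma_l$. Apply the first bound of Lemma 4.1 to $J_{k'}$. Apply the second to the other blocks of $\Gamma_l$, with $J'=J_{k'}$. This gives
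$$\sum_{k\in\Gamma_l}\alpha_k\le K2^{-l}\eta\sum_{k\le k'}2^{-\sigma(k'-k)/2}\le K2^{-l}\eta .$$
Summing over $l$, we obtain
$$P(x(T)\ne o)\le P\big(x(t)\ne o\text{ for }t_0\le t\le T\big)+K\eta.\tag{26}$$

By (20), (P) and the first part of (24), the series (2) diverges. So $o$ is visited infinitely often with probability one, as noted after (15). Hence the first term in (26) tends to zero as $T\to\infty$. By the second part of (24), $\eta\to0$ as $t_0\to\infty$. ∎

**Lemma 4.3.** *(Necessity.) On any graph, a schedule that converges on $\mathcal W$ satisfies $S_D(C)=\infty$ for every component $C$ of $X\setminus B_o$, and*
$$t\,\epsilon(t)^\gamma/G_X(t)\to0.\tag{27}$$

**Proof:** The cost of Lemma 3.3 belongs to $\mathcal W$, which proves the first assertion.

For (27), take $W=\gamma$ at all states other than $o$. Let $e_k$ be the probability that the proposal walk from $o$ avoids $o$ at times $1,\dots,k$. Thus $e_0=e_1=1$. Decomposing at the last visit to $o$ gives $\sum_{k\le j}q_{j-k}(o,o)e_k=1$ for every $j$. Summing over $j<n$, we get
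$$n\le\mu_oG_X(n)\sum_{k<n}e_k\le2\mu_oG_X(n)\sum_{k=1}^ne_k .$$

Away from $o$, the annealing chain moves like the proposal walk. Let $n=\lfloor T/2\rfloor$, with $T$ so large that $\pi_o(t)\ge\frac12$ for all $t\ge T/2$. Then
$$P(x(T)\ne o)\ge\sum_{k=1}^n\pi_o(T-k)\,\epsilon(T-k)^\gamma e_k\ge\frac{n\,\epsilon(T)^\gamma}{4\mu_oG_X(T)} .$$
The left side tends to zero, which proves (27). ∎

**Theorem 4.4.** *(Exact condition for convergence.) Assume B1 and B2. Suppose that the graph has one end or is $\mathbb Z$. Suppose that $G_X(n)$ lies between two positive multiples of $n^{1-\theta}$, where $0<\theta<1$, and that $\gamma/D\ne\theta/(1-\theta)$. Then a schedule converges on $\mathcal W$ if and only if*
$$\sum_{t\ge1}\epsilon(t)^Dt^{-\theta}=\infty\qquad\text{and}\qquad t^\theta\epsilon(t)^\gamma\to0 .$$
*If $\gamma/D>\theta/(1-\theta)$ such schedules exist, and if $\gamma/D<\theta/(1-\theta)$ there are none. In particular, $\epsilon(t)=(t+2)^{-1/\rho}$ converges on $\mathcal W$ exactly when*
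$$\frac D{1-\theta}\le\rho<\frac\gamma\theta .$$

**Proof:** As in the proof of Theorem 3.4, some component $C$ of $X\setminus B_o$ has $G_C(n)$ of order $n^{1-\theta}$. Lemma 4.3 and (P) then show that both conditions are necessary.

If $\gamma/D>\theta/(1-\theta)$, they are sufficient by Lemma 4.2. If $\gamma/D<\theta/(1-\theta)$, the second condition gives $\epsilon(t)^Dt^{-\theta}\le t^{-\theta-\theta D/\gamma}$ for large $t$. This is summable, so the two conditions cannot both hold. The last assertion follows by substitution. ∎

**Example 4.5.** On $\mathbb Z$ we have $\theta=\frac12$. If $\gamma>D$, the temperature $\rho/\log(t+2)$ converges on $\mathcal W$ exactly when $2D\le\rho<2\gamma$. If $\gamma<D$, no nonincreasing schedule converges on $\mathcal W$.

On $\mathbb Z^2$, condition (27) forces $\epsilon(t)^\gamma=o(t^{-1}\log t)$. Then $\sum_t\epsilon(t)^D/t<\infty$, which Lemma 4.3 also excludes. So on $\mathbb Z^2$ no nonincreasing schedule converges on $\mathcal W$, whatever $\gamma$ and $D$ are. Yet by Example 3.5, a single schedule hits the minimizer of every cost in $\mathcal W$ with probability one.

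**Remark 4.6.** *(Scope of the results.)* Theorems 3.4 and 4.4 are exact for classes of costs. Unlike the finite theorems of [1, 2], they do not give a necessary condition for each individual cost, and a particular cost may be solved by a schedule that fails the test. When $\gamma/D=\theta/(1-\theta)$, the conditions (24) are still necessary, by the same proof. We have not determined whether they are sufficient in that case.
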